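# A Sharp Distribution-Free Improvement of the Sample Variance by Bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging lowers the Mean Squared Error (MSE) of the unbiased sample variance when the kurtosis exceeds $3/2$, and raises it when the kurtosis is smaller. We ask how much can be gained by an estimator that loses for no distribution. We prove that the largest fraction of the MSE that can be removed simultaneously for all distributions with a finite fourth moment is
$$\frac{16+o(1)}{n\log n}.$$
The best previous guarantee was about $2/n^2$. The optimum is approached by a signed combination of bagged statistics with different batch sizes, and one bagging iteration per batch size is enough. We also show that an estimator that never loses can gain at the order of ordinary bagging, near a given distribution, if and only if $\mathbb E e^{tX^2}=\infty$ for some $t$.

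## 1 Introduction

Mihelich, Dognin, Shu and Blot [1] computed the effect of bagging [2] on the unbiased sample variance $\hat v$. With enough iterations, the MSE falls by $(2\kappa-3+o(1))\mu_2^2/n^2$, where $\mu_2$ is the variance and $\kappa$ the kurtosis. Since $\kappa$ is unknown, they propose to bag only when its estimate exceeds $3/2$. This raises a question: if the data decide what to do, how much of the gain can be kept without ever being worse than $\hat v$?

The closest earlier result is due to Yatracos [3]; see also [4]. He showed that $\frac{(n+2)(n-1)}{n(n+1)}\hat v$ beats $\hat v$ for every distribution. In the worst case this removes a fraction $(2+o(1))/n^2$ of the MSE, and we know of no better guarantee. Bagging, when it helps, removes a fraction of order $1/n$. Related decision problems are treated by Ferguson and Kuo [5], who find minimax estimators for small samples from a known interval, and by Brown, Chow and Fong [6], who settle the admissibility of the maximum likelihood estimator of a binomial variance.

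This paper makes three contributions.

- We prove a finite-sample upper bound on the distribution-free improvement of any estimator. It is asymptotic to $16/(n\log n)$.
- We construct bagged estimators that reach this bound asymptotically, including the constant.
- We characterize the distributions near which a gain of the order of bagging is compatible with never losing. The criterion depends on the tails and not on the kurtosis.

Several tools are borrowed. Differential inequalities for the bias go back to Hodges and Lehmann [7] and, at second order, to Ghosh and Sinha [8]. The negative half of the tail criterion uses the method of Blyth [9]. Our construction uses a noiseless version of Eldan's stochastic localization [10], bagging without replacement [11], and extrapolation in the batch size as in [12].

Section 2 states the two bounds. Section 3 gives the tail criterion and the algorithm, and Section 4 treats examples. The proofs are in the supplementary material.

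## 2 Safe Estimators: The Price Is a Logarithm

### 2.1 Notations, Definitions

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Population laws are always assumed to have variance $\mu_2>0$ and central fourth moment $\mu_4<\infty$. Put $V=\mu_4-\mu_2^2$, so that
$$n\,\mathrm{MSE}(\hat v)=V+\frac{2\mu_2^2}{n-1}.$$
Let $R_m$ be the range of $X_1,\dots,X_m$.

Any estimator, possibly randomized, can be written $\delta=\hat v-g/n$. Its *gain* is
$$\Gamma_P(\delta)=n^2\big(\mathrm{MSE}(\hat v)-\mathrm{MSE}(\delta)\big)=2n\,\mathrm{Cov}(\hat v,g)-\mathbb Eg^2. \tag{1}$$
We call $\delta$ *safe* if $\Gamma_P(\delta)\ge0$ for all $P$. The best distribution-free improvement is
$$\gamma_n=\sup_\delta\,\inf_P\Big(1-\frac{\mathrm{MSE}_P(\delta)}{\mathrm{MSE}_P(\hat v)}\Big).$$
Restricting $\delta$ to constant multiples of $\hat v$ would give $2/(n^2-n+2)$.

### 2.2 The Best Distribution-Free Improvement

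**Theorem 2.1.** *For all $n\ge2$ and $0<\rho<1$,*
$$\gamma_n\le\frac{16}{n(1-\rho)\log(1+2(n-1)\rho)}.$$
*The bound holds even if $P$ is known to be supported on $\{-1,1\}$.*

**Theorem 2.2.** *For every $0<A<16$ there are $c>0$, $n_0$ and a choice of parameters in Algorithm 1 below with the following property. For all $n\ge n_0$, every number $N\ge1$ of iterations and every $P$, its output $\delta$ satisfies*
$$\mathrm{MSE}(\delta)\le\Big(1-\frac{A}{n\log n}\Big)\mathrm{MSE}(\hat v)-c\,\frac{\mathbb ER_n^4}{(n\log n)^2}.$$

Taking $\rho=1/\log n$ in Theorem 2.1 and letting $A\uparrow16$ in Theorem 2.2 gives
$$\lim_{n\to\infty}\gamma_n\,n\log n=16.$$

**Remark 2.1.** The threshold $n_0$ does not depend on $P$, and no bound on the kurtosis is assumed. To first order, the guaranteed improvement over all distributions equals the best possible one for the Bernoulli model alone.

## 3 Comparison with the Bagged Sample Variance

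### 3.1 A Tail Criterion

With infinitely many iterations, the gain of the bagged sample variance tends to $2\mu_4-3\mu_2^2$. We ask when a safe estimator can also have a gain that does not vanish. To exclude estimators tuned to a single law, we consider the perturbations
$$dP_{a,t}\propto e^{ax-tx^2}dP,\qquad (a,t)\in\mathcal S=\{|a|\le t\le1\}.$$

**Theorem 3.1.**

1. *If $\mathbb E_Pe^{tX^2}=\infty$ for some $t$, the safe estimators $\delta_n$ of Theorem 2.2 satisfy*
$$\limsup_{n\to\infty}\ \inf_{(a,t)\in\mathcal S}\Gamma_{P_{a,t}}(\delta_n)>0.$$
2. *If $\mathbb E_Pe^{tX^2}<\infty$ for all $t$, any safe estimators $\delta_n$, along any sequence $n\to\infty$, satisfy*
$$\int_{\mathcal S}\Gamma_{P_{a,t}}(\delta_n)\,da\,dt\to0.$$

**Remark 3.1.** Consider the algorithm of [1] with quality parameter $q\ge2$. For a bounded law with $\kappa>3/2$, its empirical moments concentrate exponentially fast, so its gain tends to $(1-1/q)(2\mu_4-3\mu_2^2)>0$. This applies to small perturbations of the uniform law. By part 2 and Fatou's lemma, that algorithm is safe for at most finitely many $n$.

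### 3.2 Algorithm for Safe Variance Estimation

For a compactly supported law $Q$, define a flow by
$$dQ_t\propto e^{a_tx-tx^2}dQ,\qquad a_0=0,\qquad a_t'=2\bar x_t,$$
where $\bar x_t$ is the mean of $Q_t$. Let $v_t=v(Q_t)$ be its variance, and put $\theta_t=\int_0^tv_s\,ds$.

The parameters are $\eta,\varepsilon\in(0,1/2)$, $D\ge1$, an integer $r\ge1$, and $\alpha>0$. Fix a smooth nondecreasing $\varphi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
$$\beta=\frac{8(1-\eta)}{\log n},\qquad \Theta=\frac{\log n}4+D,\qquad y(\theta)=\frac{\beta}{1-(1+\eta)\beta\theta/2}.$$
For large $n$ we have $\beta\le y\le2\beta/\eta^2$ on $[0,\Theta+1]$. Let $\chi(\theta)=1-\varphi(\theta-\Theta+1)$ and $w=y'\chi$, with $w=0$ beyond $\Theta+1$. For a function $W$ supported in $[0,\Theta+1]$ and $u>0$, put
$$K_W(Q,u)=\int_0^\infty W(\theta_t)\,v_t^2\,\varphi\Big(\frac{v_t}{\varepsilon u}\Big)dt,\qquad K(Q)=K_w(Q,v(Q)).$$
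These quantities are $0$ for a point mass. Like a variance, $K$ is translation invariant and homogeneous of degree two.

**Algorithm 1.** All batches are drawn uniformly without replacement.

1. For $j=0,\dots,r$, set
$$s_j=1+\frac jr,\qquad m_j=\lceil n/s_j\rceil,\qquad c_j=\prod_{i\ne j}\frac{1/2-s_i}{s_j-s_i}.$$
2. Let $\tilde K_j$ be the average of $K$ over the empirical laws of $N$ batches of size $m_j$. Set $g_1=\beta\hat v+\sum_jc_j\tilde K_j$.
3. Let $\tilde R_m$ be the average squared range of $N$ batches of size $m$. Set $g_2=\frac{\alpha}{\log^2n}\sum_{m=2}^n\tilde R_m/m$.
4. Return $\delta=\hat v-\big((1-\eta)g_1+\eta g_2\big)/n$.

Informally, the shrinkage $\beta\hat v$ produces the gain, and it fails only near symmetric two-point laws. The flow lingers near such a law, and $K$ grows with the time it lingers. A sampling error $n^{-1/2}$ in the mean is amplified by $e^{2\theta_t}$, so the flow escapes by $\theta_t\approx\frac14\log n$. This is the origin of the logarithm. The weights $c_j$, which sum to one, extrapolate to the fictitious batch size $2n$, at which an unwanted noise term vanishes.

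## 4 Examples

The table compares gains for the distributions mentioned in [1]. Its entries follow from the theorems and the usual growth rates of the range. No simulation is involved.

| Law | Limiting gain of ordinary bagging | Gain of Algorithm 1, at least of order |
|---|---|---|
| Rademacher | $-\mu_2^2$ | $1/\log^2n$ |
| Uniform | $0.6\,\mu_2^2$ | $1/\log n$ |
| Gaussian | $3\,\mu_2^2$ | $1$ |
| Logistic | $5.4\,\mu_2^2$ | $\log^2n$ |
| Exponential | $15\,\mu_2^2$ | $\log^2n$ |

The uniform and Gaussian laws both meet the kurtosis condition, but they lie on opposite sides of Theorem 3.1. For the last two laws, the safe estimator eventually beats ordinary bagging.

## 5 Conclusion

Removing the kurtosis condition costs a factor of order $\log n$ in the worst case, and the optimal constant is $16$. For Gaussian data it costs at most a constant factor. The construction is asymptotic: we do not compute $n_0$, and we make no claim about its performance at moderate sample sizes.

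---

# Supplementary Material

We repeatedly use the following identity, in which $Y_i=X_i-\mathbb EX$:
$$n(\hat v-\mu_2)=\sum_i(Y_i^2-\mu_2)-\frac1{n-1}\sum_{i\ne j}Y_iY_j. \tag{2}$$
We write $\Gamma(g)$ for the right side of (1). It is concave in $g$.

## A Proof of Theorem 2.1

Suppose that $\delta=\hat v-g/n$ removes at least a fraction $\gamma>0$ of the MSE for every law on $\{-1,1\}$ with mean $u\in(-1,1)$. The function $h(u)=\mathbb Eg$ is a polynomial. Since $\mathrm{MSE}(\hat v)\to0$ as $u\to\pm1$, the bias of $\delta$ also tends to zero, so $h(\pm1)=0$.

The likelihood ratio of $u+s$ to $u$ is $\prod_i\big(1+sY_i/(1-u^2)\big)$, and $Y_i^2-\mu_2=-2uY_i$. Hence (2) gives
$$n\,\mathrm{Cov}(\hat v,g)=-\mathcal Lh,\qquad \mathcal L=2u(1-u^2)\partial_u+\frac{(1-u^2)^2}{n-1}\partial_u^2.$$
If $\mathcal Lf\le0$ on an interval, then $(1-u^2)^{1-n}f'$ is nonincreasing there, so $f$ attains its minimum at an endpoint.

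Put $b=n\gamma/2$ and $k=h-b(1-u^2)$. The hypothesis reads $\Gamma(g)\ge2bn\,\mathrm{Cov}(\hat v,\hat v)$. Since $\mathbb Eg^2\ge h^2$, it implies $-\mathcal Lk\ge h^2/2$. Therefore $k\ge0$ on $[-1,1]$.

On $|u|\le\sqrt\rho$, the function $z=k+b(1-\rho)$ satisfies $b(1-\rho)\le z\le h$. Thus
$$\mathcal L(2/z)\ge-2\mathcal Lz/z^2\ge1.$$
For $\psi=\frac14\log(1+2(n-1)u^2)$, differentiation gives
$$\mathcal L\psi\le\frac{2(n-1)u^2}{1+2(n-1)u^2}+\frac1{1+2(n-1)u^2}=1.$$
So $2/z-\psi$ attains its maximum at one of $\pm\sqrt\rho$, and
$$0<\frac2{z(0)}\le\frac2{b(1-\rho)}-\frac14\log(1+2(n-1)\rho).$$
This is the claimed bound on $\gamma=2b/n$. ∎

## B Proof of Theorem 2.2

Constants $C$ depend only on $\eta$. Constants $C_*$, and the symbols $O$ and $o$, may also depend on $D,r,\varepsilon$. The sample size is large in terms of all four parameters. These will be chosen in the order $\eta,D,r,\varepsilon$.

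### B.1 The flow

Let $M_j$ be the central moments of $Q_t$, and let $V_t=M_4-v_t^2$. Differentiating in $t$ gives
$$\ell_t(x):=\frac{dQ_t}{dQ}(x)=\exp\Big(\theta_t-\int_0^t(x-\bar x_s)^2ds\Big),\qquad v_t'=-V_t,\qquad \bar x_t'=-M_3. \tag{3}$$
In particular $v_t$ is nonincreasing. By Cauchy–Schwarz,
$$\int_0^\infty V_t\,dt\le v_0,\qquad |M_3|\le\sqrt{v_tV_t},\qquad|\bar x_t-\bar x_s|\le v_0\sqrt{|t-s|}. \tag{4}$$

Since $y'=(1+\eta)y^2/2$ and $\Theta+1\le C/\beta$, we have
$$\int w\le C\beta,\qquad \int|w^{(i)}|\le C\beta^2\quad(i=1,2,3). \tag{5}$$
Hence $w,w',w''$ are bounded by $C\beta^2$. The substitution $d\theta=v_t\,dt$ gives
$$|K_W(Q,u)|\le v(Q)\int|W|,\qquad|\partial_uK_W(Q,u)|\le C\varepsilon\int|W|. \tag{6}$$
For the second bound, note that $v_t\le2\varepsilon u$ wherever $\varphi'\ne0$.

With $v=v(Q)$, define
$$J(Q)=w(0)v^2+vK_{w'}(Q,v).$$
Then $0\le K(Q)\le C\beta v$ and $|J(Q)|\le C\beta^2v^2$. Let $v^*(Q)$ be the value of $v_t$ when $\theta_t=\Theta$, or $0$ if this never happens.

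**Lemma B.1.** *If $v>0$, then $J(Q)=-\frac d{ds}K_w(Q_s,v)\big|_{s=0}$ and*
$$2J(Q)\ge(1+\eta)\big(\beta v+K(Q)\big)^2-C\beta^2v\,v^*(Q).$$

*Proof.* The flow is a semigroup, so
$$K_w(Q_s,v)=\int_s^\infty w(\theta_t-\theta_s)\,v_t^2\,\varphi\Big(\frac{v_t}{\varepsilon v}\Big)dt.$$
Differentiating gives the first claim.

The function $h_t=\chi(\theta_t)v_t\varphi(v_t/(\varepsilon v))$ decreases from $v$ to $0$. Integration by parts gives
$$\beta v+K(Q)=\int y(\theta_t)(-dh_t),\qquad w(0)v+K_{y''\chi}(Q,v)=\frac{1+\eta}2\int y(\theta_t)^2(-dh_t).$$
Apply Cauchy–Schwarz to the measure $-dh_t$, which has mass $v$. The remaining part of $w'$ is $y'\chi'$. It is supported where $\theta\ge\Theta$, so $|K_{y'\chi'}(Q,v)|\le C\beta^2v^*(Q)$. ∎

The constants in the next lemma do not depend on $\varepsilon$. This is what allows $\varepsilon$ to be chosen last.

**Lemma B.2.** *Let $dQ^b\propto e^{bx}dQ$, and suppose $v(Q^b)\le2$ for all $b$ in a compact interval $I$.*

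1. *For $W\in\{w,w'\}$ and $b\in I$, we have $|\partial_bK_W(Q^b,1)|\le Ce^{2D}\beta^2\sqrt n$.*
2. *If $I$ has length $n^{-1/2}$, the average of $v^*(Q^b)$ over $I$ is at most $C/D$.*

*Proof.* The flow from $Q^b$ is proportional to $e^{A_t(b)x-tx^2}dQ$, where $A_t=b+a_t$. Differentiating in $b$ gives
$$\partial_bA_t=e^{2\theta_t},\qquad\partial_b\bar x_t=v_te^{2\theta_t},\qquad\partial_bv_t=M_3e^{2\theta_t}.$$
By (4),
$$|\partial_b\theta_t|\le\int_0^t|\partial_bv_s|\,ds\le\Big(\int_0^tv_se^{4\theta_s}ds\Big)^{1/2}\Big(\int_0^tV_s\,ds\Big)^{1/2}\le e^{2\theta_t}. \tag{7}$$
The derivative of $v^2\varphi(v/\varepsilon)$ is bounded on $[0,2]$ uniformly in $\varepsilon$. Item 1 follows from (5) and (7), since only times with $\theta_t\le\Theta+1$ contribute.

For item 2, let $t_1$ be the first time at which $\max_Ie^{2\theta_t}=\sqrt n$. If there is none, then $v^*=0$ on $I$. By (7), $e^{-2\theta_t}$ is $2$-Lipschitz in $b$. So throughout $I$ we have $e^{-2\theta_{t_1}}\le3/\sqrt n$, and hence $\theta_{t_1}\ge\Theta-D-1$.

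At time $t_1$, the oscillations of $A$ and $\bar x$ over $I$ are at most $1$ and $2$. Put $\tau=D(D+1)$. By (4),
$$\int_Ie^{2\theta_{t_1+\tau}}db=\operatorname{osc}_IA_{t_1+\tau}\le1+2\tau(2+4\sqrt\tau)\le CD^3.$$
If $v^*(Q^b)\ge1/D$, then $\theta$ grows at rate at least $1/D$ until it reaches $\Theta$, so $\theta_{t_1+\tau}\ge\Theta$. Such $b$ therefore occupy a fraction at most $CD^3e^{-2D}$ of $I$. Since $v^*\le2$, item 2 follows. ∎

For a signed measure $\nu$ of total mass zero, let
$$\|\nu\|=\sup_{\mathrm{Lip}(f)\le1}\int f\,d\nu=\int|\nu(-\infty,t]|\,dt.$$
Let $\mathcal Q$ be the convex set of laws on $[-2\sqrt n,2\sqrt n]$ with second moment at most $2$.

**Lemma B.3.** *Let $Q$ and $Q+\nu$ belong to $\mathcal Q$, and let $W\in\{w,w'\}$. Then $F(\lambda)=K_W(Q+\lambda\nu,1)$ is smooth on $[0,1]$, with*
$$|F'|\le C_*\beta^2\sqrt n\,\|\nu\|,\qquad|F''|\le C_*\beta^2n\,\|\nu\|^2.$$

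*Proof.* The integrand is smooth in $(\lambda,t)$ and vanishes for $t>(\Theta+1)/\varepsilon$, so $F$ is smooth. Fix $\lambda$ and run the flow from $Q+\lambda\nu$. Only the initial time interval on which $v_t\ge\varepsilon$ and $\theta_t\le\Theta+1$ contributes, and we work on that interval. There $dt\le d\theta/\varepsilon$, and $\omega_t=e^{2\theta_t}$ satisfies
$$\sup\omega_t+\int\omega_t\,dt\le C_*\sqrt n,\qquad \int\omega_t^{-1/4}dt\le C_*.$$

Write $z=x-\bar x_t$, $d=\|\nu\|$, and
$$I_j=\int z^j\ell_t\,d\nu,\qquad L_2=I_2-v_tI_0,\qquad L_3=I_3-3v_tI_1-M_3I_0.$$
At parameter $\lambda+s$, the shift of the mean and the variance are the first two $\zeta$-derivatives of
$$\log\int e^{\zeta z}\ell_t\,d\big(Q+(\lambda+s)\nu\big),$$
evaluated at $\zeta=a_t(\lambda+s)-a_t(\lambda)$. Denoting $\lambda$-derivatives by dots, the chain rule gives
$$\begin{aligned}
\dot a'&=2(v\dot a+I_1),\\
\ddot a'&=2(v\ddot a+M_3\dot a^2+2L_2\dot a-2I_0I_1),\\
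\dot v&=M_3\dot a+L_2,\\
\ddot v&=M_3\ddot a+(M_4-3v^2)\dot a^2+2L_3\dot a-2I_1^2-2I_0L_2.
\end{aligned}$$

*Times $t\le1$.* By (3) and (4),
$$\ell_t\le e^2e^{-t(|z|-2)_+^2},\qquad|\partial_x\log\ell_t|\le2t(|z|+2).$$
Also $|z|\le4\sqrt n$. Bounding the Lipschitz constants of $z^j\ell_t$ gives $|I_0|,|I_1|\le Cd$, $|I_2|\le C\sqrt n\,d$ and $|I_3|\le Cnd$. Moreover $|M_3|\le C\sqrt n$ and $M_4\le Cn$. Hence
$$|\dot a|\le Cd,\qquad|\ddot a|\le C\sqrt n\,d^2,\qquad|\dot v|\le C\sqrt n\,d,\qquad|\ddot v|\le Cnd^2.$$

*Times $t>1$.* Now $dQ_t/dQ_{t-1}\le e^2e^{-(|z|-2)_+^2}$, so $|M_3|,M_4\le C$. Also
$$\ell_t\le e^{\theta_t}e^{-(|z|-2)_+^2},\qquad|\partial_x\log\ell_t|\le2t(|z|+2\sqrt t).$$
Thus $|I_j|\le Ct^{3/2}e^{\theta_t}d\le C_*\omega_t^{3/4}d$ for $j\le3$. Solving the two linear equations with integrating factor $1/\omega_t$ gives, in turn,
$$|\dot a|,|\dot v|\le C_*\omega_td,\qquad|\ddot a|,|\ddot v|\le C_*\sqrt n\,\omega_td^2.$$

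Combining the two ranges,
$$\sup|\dot\theta|+\sup|\dot v|+\int|\dot v|\le C_*\sqrt n\,d,\qquad\sup|\ddot\theta|+\int|\ddot v|\le C_*nd^2.$$
Now differentiate $W(\theta_t)v_t^2\varphi(v_t/\varepsilon)$ once or twice and integrate. By (5), terms containing $W'$ or $W''$ are controlled by $\int(|W'|+|W''|)(\theta_t)\,dt\le C_*\beta^2$. The others are controlled by $\sup|W|\le C\beta^2$. ∎

### B.2 Covariance with the sample variance

By equivariance, we assume for the rest of Section B that $\mathbb EX=0$ and $\mu_2=1$. For $n/2\le m\le n+1$, let $\hat P_m$ be the empirical law of $X_1,\dots,X_m$, where $X_{n+1}$ is an extra independent copy. Let $\bar X_m$ be its mean, and put
$$k_m=K(\hat P_m),\qquad Z_m=\sqrt m\,\bar X_m,\qquad T_m=\sum_{i\le m}X_i^2,$$
$$\xi_m=\Big(\frac{2m}{m+1}-\frac m{n-1}\Big)(Z_m^2-1)+\frac{T_m-m}{n-1}.$$
Then $\mathbb E\xi_m=0$, and both $\mathbb E\xi_m^2$ and $\mathbb E\,v(\hat P_m)^2$ are at most $C(1+V/n)$.

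**Lemma B.4.** *For $n/2\le m\le n$,*
$$\Big|n\,\mathrm{Cov}(\hat v,k_m)-\frac{m+1}m\mathbb EJ(\hat P_{m+1})-\mathbb E[k_m\xi_m]\Big|\le C\varepsilon\beta V+C_*\beta^2\big(V+\sqrt V+n^{-1/2}\big).$$

*Proof.* Put $Q=\hat P_{m+1}$, $v=v(Q)$ and $z_j=X_j-\bar X_{m+1}$. Let $Q_{-j}$ be the empirical law with $X_j$ removed, and set
$$B=-\sum_{j\le m+1}K(Q_{-j})(z_j^2-v).$$
Integrating out $X_{m+1}$ gives
$$-(m+1)\,\mathbb E[z_{m+1}^2-v\mid X_1,\dots,X_m]=T_m-m-\frac{2m}{m+1}(Z_m^2-1).$$
By exchangeability and (2), it follows that
$$n\,\mathrm{Cov}(\hat v,k_m)=\mathbb EB+\mathbb E[k_m\xi_m].$$

We estimate $B$ for a fixed sample. If $v=0$, then $B=J(Q)=0$. Otherwise normalize $Q$ to mean $0$ and variance $1$. Then $Q$ and $Q_{-j}$ lie in $\mathcal Q$. Writing $\delta_{z_j}$ for a point mass,
$$Q_{-j}-Q=\frac{Q-\delta_{z_j}}m,\qquad\|Q_{-j}-Q\|\le\frac{1+|z_j|}m,\qquad v(Q_{-j})=1-\frac{z_j^2-1}m-\frac{z_j^2}{m^2}.$$
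Let $\mathsf D$ be the differential of $K_w(\cdot,1)$ with respect to the weights of $Q$. By Lemma B.3 and (6),
$$\Big|K(Q_{-j})-K(Q)-\frac1m\mathsf D[Q-\delta_{z_j}]\Big|\le\frac{C_*\beta^2(1+z_j^2)+C\varepsilon\beta|z_j^2-1|}n.$$

Multiply by $-(z_j^2-1)$ and sum over $j$. These multipliers sum to zero, and $\mathsf D[(x^2-1)Q]=J(Q)$ by (3) and Lemma B.1. Undoing the normalization gives
$$\Big|B-\frac{m+1}mJ(Q)\Big|\le C\varepsilon\beta\hat V+C_*\beta^2\big(\hat V+v\hat V^{1/2}\big),\qquad\hat V=\frac1{m+1}\sum_j(z_j^2-v)^2.$$
Finally, $\mathbb E\hat V\le\mathbb E(z_1^2-1)^2\le C(V+1/n)$. Take expectations and apply Cauchy–Schwarz. ∎

We next let $P$ vary with $n$, with $V$ bounded. Let $Q^0$ be the law of $X$ clipped to $[-n^{1/4},n^{1/4}]$, and let $dQ^b\propto e^{bx}dQ^0$. Let $b(z)$ be $z/\sqrt n$ clipped to $[-n^{-3/8},n^{-3/8}]$. In this range $dQ^b/dQ^0=1+O(n^{-1/8})$, so $Q^b\in\mathcal Q$ and $v(Q^b)=1+O(n^{-1/8})$. Define
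$$G(z)=K_w(Q^{b(z)},1),\qquad G_1(z)=w(0)+K_{w'}(Q^{b(z)},1).$$
By Lemma B.2, both functions are $Ce^{2D}\beta^2$-Lipschitz. By (6), $0\le G\le C\beta$ and $|G_1|\le C\beta^2$. Let $p_s$ be the $\mathcal N(0,s)$ density, and put
$$H(s)=\int\Big[G_1(z)+\Big(2-\frac1s\Big)zG'(z)\Big]p_s(z)\,dz.$$

**Lemma B.5.** *If $V$ stays bounded, then $\|k_m-G(0)\|_{L^2}=O(\beta^2)$. If $V\to0$ and $m=\lceil n/s\rceil$ with $s\in[1,2]$ fixed, then*
$$n\,\mathrm{Cov}(\hat v,k_m)=H(s)+o(\beta^2).$$

*Proof.* If $T_m\le2m$, then $\hat P_m\in\mathcal Q$. The complementary event is negligible, because
$$\mathbb E\big[(1+v(\hat P_m))^2;\,T_m>2m\big]\le C\,\mathbb E(T_m/m-1)^2=O(1/n).$$
By (6), replacing $v(\hat P_m)$ by $1$ in the second argument of $K_W$ costs $O(n^{-1/2})$ in $L^2$.

Let $F$ be the distribution function of $P$. Then $F(t)(1-F(t))\le\min(1,\mu_4/t^4)$, so Minkowski's inequality gives $\|\hat P_m-P\|=O(n^{-1/2})$ in $L^2$. Also $\|P-Q^0\|=O(n^{-3/4})$. Lemma B.3 now gives the first claim.

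Suppose $V\to0$. Then $P$ converges weakly to the Rademacher law. The distribution function of the signed measure $\hat P_m-P-\bar X_m\,xP$ at $t$ is an average of $m$ centered i.i.d. variables, each with variance
$$F(t)(1-F(t))-\big(\mathbb E[X;X\le t]\big)^2.$$
This tends to $0$ for $t\ne\pm1$. By Minkowski's inequality and dominated convergence,
$$\|\hat P_m-P-\bar X_m\,xP\|=o(n^{-1/2})\quad\text{in }L^2.$$

For $1$-Lipschitz $f$ with $f(0)=0$ and $|b|\le n^{-3/8}$, Taylor's formula gives, uniformly,
$$\int f\,dQ^b=\int f\,dQ^0+b\,\mathrm{Cov}_{Q^0}(f,x)+O(b^2)=\int(1+bx)f\,dP+O(n^{-3/4}).$$
Clipping $\bar X_m$ at $\pm n^{-3/8}$ changes it by at most $n^{3/8}\bar X_m^2$, which is $O(n^{-5/8})$ in $L^2$. Hence
$$\|\hat P_m-Q^{b(\sqrt n\bar X_m)}\|=o(n^{-1/2})\quad\text{in }L^2,$$
and likewise for $m+1$. By Lemma B.3,
$$\|k_m-G(\sqrt n\bar X_m)\|_{L^2}=o(\beta^2),\qquad\mathbb E\big|J(\hat P_{m+1})-G_1(\sqrt n\bar X_{m+1})\big|=o(\beta^2).$$

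By Lyapunov's theorem, $Z_m$ converges in law to a standard Gaussian $Z$. Its fourth moments are bounded, and the functions $(G-G(0))/\beta^2$ and $G_1/\beta^2$ are uniformly Lipschitz. Since $\mathbb E\xi_m=0$, Lemma B.4 and uniform integrability give
$$n\,\mathrm{Cov}(\hat v,k_m)=\mathbb EG_1(\sqrt sZ)+\Big(2-\frac1s\Big)\mathbb E\big[(Z^2-1)G(\sqrt sZ)\big]+o(\beta^2).$$
Gaussian integration by parts turns the main terms into $H(s)$. ∎

### B.3 The two corrections

**Lemma B.6.** *Given $\eta$, one can choose $D,r,\varepsilon$ so that, for all large $n$, uniformly in $P$ and $N$,*
$$\Gamma(g_1)\ge2(1-\eta)\beta\,n\,\mathrm{MSE}(\hat v)+\eta\beta^2/2.$$

*Proof.* Each batch has the same joint law with $\hat v$ as $(X_1,\dots,X_m)$. So bagging preserves covariances with $\hat v$, and it does not increase the $L^2$ distance to a constant. In particular
$$\Gamma(g_1)=2\beta n\,\mathrm{MSE}(\hat v)+\Delta,\qquad\Delta=2\sum_jc_j\,n\,\mathrm{Cov}(\hat v,k_{m_j})-\mathbb Eg_1^2.$$
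Since $n\,\mathrm{MSE}(\hat v)\ge V$, it suffices to prove
$$\Delta\ge-2\eta\beta V+\eta\beta^2/2. \tag{8}$$

The parameters $D$ and $r$ are fixed in Case 2, in terms of $\eta$ alone. We then choose $\varepsilon$ so that $2C\varepsilon\sum_j|c_j|\le\eta$, with $C$ from Lemma B.4. If (8) failed for arbitrarily large $n$, it would fail along a sequence $(n,P,N)$ on which $V$ converges in $[0,\infty]$. We rule out each possible limit.

*Case 1: the limit is positive or infinite.* Then $\beta^2(1+V)=o(\beta V)$. Both $\mathbb Eg_1^2$ and $\mathbb E|J(\hat P_{m+1})|$ are at most $C_*\beta^2(1+V)$.

If $V\to\infty$, then $|\mathbb E[k_m\xi_m]|\le C\beta(1+V/n)=o(\beta V)$. If $V$ stays bounded, Lemma B.5 and $\mathbb E\xi_m=0$ give $\mathbb E[k_m\xi_m]=O(\beta^2)$. In both situations Lemma B.4 gives $\Delta\ge-\eta\beta V-o(\beta V)$, so (8) eventually holds.

*Case 2: $V\to0$.* The function $H$ is analytic for $\operatorname{Re}s>0$. On the circle $|\zeta-2|=7/4$ it is bounded by $Ce^{2D}\beta^2$, and
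$$\frac{|1/2-s_j|}{|\zeta-s_j|}\le\frac{s_j-1/2}{s_j-1/4}\le\frac67.$$
By the residue theorem,
$$\Big|H(\tfrac12)-\sum_jc_jH(s_j)\Big|=\Big|\frac1{2\pi i}\oint\frac{H(\zeta)}{\zeta-1/2}\prod_j\frac{1/2-s_j}{\zeta-s_j}\,d\zeta\Big|\le Ce^{2D}(6/7)^r\beta^2.$$

At $s=1/2$ the term containing $G'$ vanishes, so $H(1/2)=\int G_1p_{1/2}$. By (6), uniformly in $z$ and with $b=b(z)$,
$$G_1(z)=J(Q^b)+o(\beta^2),\qquad\beta v(Q^b)+K(Q^b)=\beta+G(0)+O\big(\beta^2(1+|z|)\big).$$
Applying Lemma B.2 on unit intervals of $z$ gives
$$\int v^*(Q^{b(z)})\,p_{1/2}(z)\,dz\le C/D+o(1).$$
Lemma B.1 therefore yields
$$2H(\tfrac12)\ge(1+\eta)(\beta+G(0))^2-C\beta^2/D-o(\beta^2).$$

Since $\sum_jc_j=1$, Lemma B.5 shows that $\mathbb Eg_1^2=(\beta+G(0))^2+O(\beta^3)$. Using its second claim and $G(0)\ge0$, we obtain
$$\Delta\ge\Big(\eta-\frac CD-Ce^{2D}(6/7)^r-o(1)\Big)\beta^2.$$
Choose $D$, and then $r$, so that each of the two middle terms is at most $\eta/8$. Then (8) eventually holds. ∎

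**Lemma B.7.** *There is an absolute constant $C_0$ such that, for $\alpha\le1/128$,*
$$\Gamma(g_2)\ge\frac\alpha{\log^2n}\Big(\frac{\mathbb ER_n^4}{128}-C_0\mu_4\Big).$$

*Proof.* Put $d_m=R_m^2-R_{m-1}^2\ge0$ and $\Lambda=(\mathbb ER_n^4)^{1/2}$. The variable $R_{m-1}$ is independent of $X_m$, and $\mathbb E(\sum_{i\ne j\le m}X_iX_j)^2=2m(m-1)$. So (2), symmetry and Cauchy–Schwarz give
$$\frac nm\mathrm{Cov}(\hat v,R_m^2)\ge\mathbb E[d_m(X_m^2-1)]-\frac{\sqrt2\,\Lambda}{n-1}.$$

Let $U_m=\max_{i\le m}X_i-X_1$. Whenever $U_m$ increases, $d_m\ge U_m^2-U_{m-1}^2$ and $X_m-X_1=U_m$. Hence $\sum_md_m(X_m-X_1)^2\ge U_n^4/2$. The same argument applies to the minimum, so this sum is at least $R_n^4/32$.

Since $X_m^2\ge(X_m-X_1)^2/2-X_1^2$ and $\sum_md_m=R_n^2$, we obtain
$$\sum_{m=2}^n\frac nm\mathrm{Cov}(\hat v,R_m^2)\ge\frac{\Lambda^2}{64}-(\sqrt{\mu_4}+1+\sqrt2)\Lambda\ge\frac{\Lambda^2}{128}-\frac{C_0}2\mu_4.$$
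Finally, Minkowski's inequality gives $\mathbb Eg_2^2\le\alpha^2\Lambda^2/\log^2n$. Insert both bounds in (1). ∎

*Proof of Theorem 2.2.* Take $\alpha=\min(1/128,4/C_0)$. By concavity,
$$\Gamma_P(\delta)\ge(1-\eta)\Gamma(g_1)+\eta\Gamma(g_2).$$
The negative term from Lemma B.7 has size at most $4\eta(1+V)/\log^2n$. Its constant part is at most $(1-\eta)\eta\beta^2/2$, which Lemma B.6 supplies. The rest is at most $\eta\,n\,\mathrm{MSE}(\hat v)/\log n$ once $\log n\ge4$. Therefore
$$\Gamma_P(\delta)\ge\frac{16(1-\eta)^3-\eta}{\log n}\,n\,\mathrm{MSE}(\hat v)+\frac{\eta\alpha}{128}\,\frac{\mathbb ER_n^4}{\log^2n}.$$
Choose $\eta$ with $16(1-\eta)^3-\eta\ge A$ and divide by $n^2$. ∎

## C Proof of Theorem 3.1

*Part 1.* On $\mathcal S$, every $P_{a,t}$ dominates the measure $\nu=e^{-1-2x^2}P$. By assumption, $\int e^{Lx^2}d\nu=\infty$ for some $L>0$. So there are $x_k\to\infty$ with $\nu(|x|>x_k)\ge e^{-2Lx_k^2}$.

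Take $n=\lceil e^{2Lx_k^2}\rceil$. Uniformly on $\mathcal S$, some observation has modulus above $x_k$ with probability at least $1-1/e$. Some observation has modulus below $x_k/2$ with probability tending to one. Hence $\mathbb ER_n^4\ge x_k^4/32$ for large $k$. This is of order $\log^2n$, and Theorem 2.2 applies.

*Part 2.* Now $P_{a,t}$ is defined for all $(a,t)\in\mathbb R^2$. Let $\mu(a,t)$ be its mean, and let $\mathcal D=\partial_t+2\mu\,\partial_a$. For a safe estimator, $g$ is square integrable throughout this exponential family, so $h(a,t)=\mathbb Eg$ is smooth. In the notation of (2),
$$\mathcal Dh=-\mathbb E\Big[g\sum_i(Y_i^2-\mu_2)\Big],\qquad\partial_a^2h+\mathcal Dh=\mathbb E\Big[g\sum_{i\ne j}Y_iY_j\Big].$$
Thus (1) and (2) give
$$0\le\Gamma\le-2\mathcal L_nh-h^2,\qquad\mathcal L_n=\frac{n\mathcal D+\partial_a^2}{n-1}.$$

Let $\psi$ be smooth with compact support, and let a star denote the adjoint for $da\,dt$. Integrating by parts and completing the square in $h$,
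$$\int\psi^4\,\Gamma\le\int\frac{(\mathcal L_n^*\psi^4)^2}{\psi^4}\ \longrightarrow\ \int\frac{(\mathcal D^*\psi^4)^2}{\psi^4}. \tag{9}$$
The quotients are bounded uniformly in $n$, because $\mathcal L_n^*\psi^4$ contains the factor $\psi^2$.

Every solution of $a'=2\mu(a,t)$ exists for all real $t$. Forward in time this follows from (4), whose derivation applies unchanged. Backward in time, $|a|$ grows at rate at most $2|\mu(0,t)|$, because $\mu$ increases with $a$. Labelling each solution by its value $b$ at $t=0$ therefore gives global smooth coordinates $(b,t)$, in which $\mathcal D=\partial_t$.

Fix a smooth compactly supported $\zeta\ge0$ with $\zeta(b)\zeta(t/\tau)=1$ on $\mathcal S$ for all $\tau\ge1$. Put
$$\psi=\zeta(b)\,\zeta(t/\tau)\,(\partial a/\partial b)^{-1/4}.$$
Then $\psi^4\,da\,dt=\zeta(b)^4\zeta(t/\tau)^4\,db\,dt$, and the limit in (9) equals
$$\frac{16}\tau\int\zeta^4\int\zeta^2(\zeta')^2.$$
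On $\mathcal S$, the function $\psi$ has a positive lower bound independent of $\tau$. Since $\Gamma\ge0$ everywhere, $\limsup_n\int_{\mathcal S}\Gamma=O(1/\tau)$. Let $\tau\to\infty$. ∎
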